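# The price of dimension when locating changes in a varying Ising model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the change-points of a piece-wise constant Ising model on $p$ nodes can be located under the assumptions of Le Bars, Humbert, Kalogeratos and Vayatis: rows of bounded Euclidean norm and a well-conditioned covariance. When $k$ neighborhoods change by a small amount $\xi$ and the segments are long, the minimax error is $\xi^{-2}\sqrt{p/k}$, up to powers of $\log p$. The factor $p$ in their guarantee can therefore be removed when all nodes change, but only lowered to $\sqrt p$ when one node changes. Gaussian graphical models under the same eigenvalue assumption carry $\sqrt{kp}$ times more information per observation. The lower bound comes from an Ising model whose covariance is kept well-conditioned by rare frozen phases.

## 1 Introduction

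The accuracy of change-point estimation depends on the information that one observation carries about the change. Guarantees for graphical models are usually stated in terms of the jump $\Gamma$ of the weight matrix instead. For Gaussian models with well-conditioned covariance the two descriptions agree, since the Kullback–Leibler divergence is comparable to $\|\Gamma\|_F^2$. Roy et al. (2017, Remark 3) point out that such a comparison is harder to obtain for discrete fields, and they assume a curvature condition.

For static Ising models, curvature is either assumed (Ravikumar et al., 2010) or derived from structural bounds. Dagan et al. (2021) obtain it in Frobenius norm when the rows have bounded $\ell_1$-norm. Gaitonde and Mossel (2024) need only bounded $\ell_2$-norms and a bounded covariance, which covers high-temperature spin glasses. Their curvature bound is entrywise, and a row of norm $\xi$ may have all its entries of order $\xi/\sqrt p$.

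Le Bars et al. (2020) study multiple change-points in this $\ell_2$ class, with a lower bound on the covariance as well. Suppose that every neighborhood jumps by at least $\xi_{\min}$ and that their fused estimator finds the right number of changes. They then guarantee any error of larger order than $p\log n/\xi_{\min}^2$. Their proof uses the jump at a single node, and its curvature constant is $1-\tanh^2(M\sqrt{p-1})$, where $M$ bounds the row norms. To our knowledge, the true dependence on $p$ in this class has not been determined.

**Contribution.** We determine this dependence up to logarithmic factors, for any number $k$ of changing neighborhoods. Our main result is a pair of models in the class, with $k$ rows differing by $\xi$, whose divergence is at most $\xi^2\sqrt{k/p}\,\log^{C}p$. We also prove that the squared Hellinger distance is always at least a constant times $\xi^2\sqrt{k/p}$, so the example is extremal.

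**Organization.** Sections 2 and 3 give the model and an estimator. Section 4 states the results, and Section 5 describes the example. Complete proofs are in the Appendix.

## 2 The time-varying Ising model

A symmetric matrix $\Theta$ with zero diagonal and rows $\theta_a$ defines the law $\mathbb P_\Theta(x)\propto\exp(x^\top\Theta x/2)$ on $\{-1,1\}^p$. We observe independent vectors $X^{(1)},\dots,X^{(n)}$. There are unknown times $1=T_0<T_1<\dots<T_{D+1}=n+1$ such that $X^{(i)}\sim\mathbb P_{\Theta^{(j+1)}}$ for $T_j\le i<T_{j+1}$.

We write $H^2(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\circ$ is the entrywise product.

## 3 Learning Methodology

The following estimator serves to show that our lower bound is sharp. Its ingredients are standard, and it is not computationally efficient. It takes a window length $n_0$, a separation level $h_*$ and the row bound $M$.

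**Detection.** Cut time into consecutive windows $I_1,I_2,\dots$ with lengths in $[n_0,2n_0]$. On $I_l$, let $\widehat P_l$ maximize the likelihood among Ising models whose weights are multiples of $1/(np^2)$ in $[-M,M]$. Flag $l$ if $H(\widehat P_{l-1},\widehat P_{l+1})>h_*/2$. Report one change for each run of consecutive flags.

**Localization.** For a run starting at $l$, use the robust score of Baraud and Birgé (2018),
$$\varphi=\frac{\widehat P_{l-1}^{1/2}-\widehat P_{l+2}^{1/2}}{\widehat P_{l-1}^{1/2}+\widehat P_{l+2}^{1/2}}.$$
Return a time $T\in I_l\cup I_{l+1}$ maximizing $\sum_{\min I_l\le i<T}\varphi(X^{(i)})$.

## 4 Theoretical analysis

### 4.1 Technical assumptions

Each weight matrix satisfies the two conditions of Le Bars et al. at every node $a$.

**(A1)** *The eigenvalues of $\mathbb E_\Theta[X_{\setminus a}X_{\setminus a}^\top]$ lie in $[\phi_{\min},\phi_{\max}]$.*

**(A2)** *$\|\theta_a\|\le M$.*

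Let $\Delta_{\min}$ be the length of the shortest of the $D+1$ segments. Let $\xi_k$ be the minimum over $j$ of the $k$-th largest of the numbers $\|\theta_a^{(j+1)}-\theta_a^{(j)}\|$. Thus $\xi_p$ is their $\xi_{\min}$.

### 4.2 Main results

**Theorem 1 (Separation).** *Let $\Theta,\Theta'$ satisfy (A1–A2), and put $\Gamma=\Theta-\Theta'$. For some $c_*>0$ depending only on $M$ and $\phi_{\max}$,*
$$H^2(\mathbb P_\Theta,\mathbb P_{\Theta'})\ge c_*\|\Gamma\circ\Gamma\|.$$
*If $k$ rows of $\Gamma$ have norm at least $\xi$, the right side is at least $c_*\xi^2\sqrt{k/p}$.*

The proof conditions on all spins outside a random set that is small enough for its spins to be almost independent.

**Theorem 2 (An extremal pair).** *There are absolute positive constants $M,\phi_{\min},\phi_{\max},C_0,p_0$ with the following property. For all $p\ge p_0$, $1\le k\le p$ and $0<\xi\le\log^{-C_0}p$, there are $\Theta,\Theta'$ satisfying (A1–A2) such that at least $k$ rows of $\Theta-\Theta'$ have norm at least $\xi$, and*
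$$\mathrm{KL}(\mathbb P_\Theta\|\mathbb P_{\Theta'})\le\xi^2\sqrt{k/p}\,\log^{C_0}p.$$

**Theorem 3 (Minimax localization).**

*(a) Assume (A1–A2) and $\xi_k\ge\xi$. Put $h_*^2=c_*\xi^2\sqrt{k/p}$ and $n_0=\lceil Cp^2\log(np)/h_*^2\rceil$, with $C=C(M)$ large. If $\Delta_{\min}\ge20n_0$, the estimator of Section 3 satisfies, for every $\tau>0$,*
$$\mathbb P\Big(\widehat D=D,\ \max_j|\widehat T_j-T_j|\le\tau\Big)\ge1-\frac1n-4De^{-\tau h_*^2/512}.$$

*(b) Take the constants and ranges of Theorem 2, and let $n\ge\xi^{-2}\sqrt{p/k}$. Consider any estimator, even one that knows $D=1$ and both weight matrices. For some sequence satisfying (A1–A2), $\xi_k\ge\xi$ and $\Delta_{\min}\ge n/4$,*
$$\mathbb P\Big(|\widehat T_1-T_1|\ge\frac{\sqrt{p/k}}{32\,\xi^2\log^{C_0}p}\Big)\ge\frac38.$$

The case $k=p$ is the setting of Le Bars et al. Their error $p\log n/\xi_{\min}^2$ improves to $1/\xi_{\min}^2$, and no further power of $p$ can be gained, although $\|\Gamma\|_F^2\ge p\xi_{\min}^2$. For fixed $p$, the spacing required in (a) has the same order $\log n/\xi_{\min}^2$ as theirs.

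The case $k=1$ shows that any guarantee based on the jump of one neighborhood must pay $\sqrt p$, up to logarithms, however long the segments are.

## 5 The extremal model

The idea is as follows. Let $Y$ be a normalized sum of spins. A term $-\sqrt p\,Y^2$ in the Hamiltonian has bounded rows and reduces the variance of $Y$ to order $p^{-1/2}$. Interactions between such sums are then hard to see, but (A1) fails.

We restore (A1) by adding rare phases in which $Y$ is large. In these phases the spins of $Y$ are frozen, so they reveal almost nothing about the change. To let every node change, we divide the spins into groups that are frozen in turn. A linear code keeps the whole system in one phase.

### 5.1 Sites, units and cells

Let $r$ be a large even integer, and put
$$N=2^r,\quad J=1+4\tbinom r2,\quad \ell=r^3,\quad\Lambda=r^{15},\quad G=8r^{60},\quad\delta=G^{-1/4}.$$
Let $K\in[G^3,2G^3)$ be a power of 2, and put $L=GJK^2$. Let $R\in[L^2,4L^2)$ be a power of 4, and put $R_1=RL/K$ and $\lambda=R^{-3}$. The model has $p=2GJN$ spins. All these parameters except $N$ and $p$ lie between fixed powers of $\log p$.

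A *site* $i$ is a pair of spins, with half-sum $s_i$ and half-difference $d_i$. One of $s_i,d_i$ is zero and the other is $\pm1$. A *unit* is a set of $G$ sites.

Fix a large absolute constant $b$. Let $\pi_f$ be the law on $\{-1,0,1\}$ with weights $(e^{-b-f},2,e^{-b+f})$, and define
$$\psi(f)=\log\frac{1+e^{-b}\cosh f}{1+e^{-b}},\qquad\frac1\gamma=\max_{f>0}\frac{2\psi(f)}{f^2}.$$
Lemma 1 shows that the maximum is attained at a unique point $f_*$. The *value* of a unit $z$ is $m_z=\frac{\gamma}{f_*G}\sum_{i\in z}s_i$.

Each position $v\in\mathbb F_2^r$ carries a main unit, with value $m_v$. For each pair of coordinates $j<j'$, it also carries four auxiliary units, attached to the face $F=(v,v+e_j,v+e_{j'},v+e_j+e_{j'})$. Write $m_F$ and $m_F^{\rm aux}$ for the four main and four auxiliary values of $F$.

Split the coordinates as $v=(x_0,x_1,y,y')$. Here $y$ and $y'$ each take $K$ values, $x_1$ takes $R$ values, and $x_0$ takes $N_0=N/(RK^2)$ values. The *cell* $x=(x_0,x_1)$ consists of the $L$ sites at the positions $(x,y,y')$. View $x_1$ as a vector over $\mathbb F_4=\{0,1,\omega,\omega^2\}$, and put $x^{(j)}=(x_0,\omega^jx_1)$. Then
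$$x^{(3)}=x,\qquad x^{(1)}+x^{(2)}+x^{(3)}=(x_0,0).\tag{1}$$

Index the sites of each unit by pairs $(g,\sigma)$, where $g$ ranges over a fixed set of $G/8$ vectors in $\mathbb F_2^{\log_2K}$ and $\sigma\in\{\pm1\}^3$. Such a site $i$, at position $(x,y,y')$, has *label* $\beta_i=y'+g$ and *field*
$$h_i=\ell\sum_{j=1}^3\sigma_j\,\widehat m(x^{(j)},\beta_i),\qquad\widehat m(x,\beta)=K^{-2}\sum_{y,y'}(-1)^{\beta\cdot y}m_{(x,y,y')}.$$
Each label occurs $L/K$ times in a cell and at most eight times in a unit. Parseval's identity gives
$$\sum_\beta\widehat m(x,\beta)^2\le K^{-2}\sum_{y,y'}m_{(x,y,y')}^2,\qquad\|h\|^2\le\frac{9\ell^2GJ}{K}\sum_vm_v^2.\tag{2}$$

### 5.2 The Hamiltonian

Let $\mathsf A$ be the $4\times4$ Sylvester–Hadamard matrix. Define
$$\mathcal E(m)=\sum_F\|m_F-\mathsf Am_F^{\rm aux}\|^2+\sum_{\{v,v'\}}(m_v-m_{v'})^2,$$
where the last sum is over the hypercube edges in the $y'$-directions. Let $\mathcal W$ be the set of zeros of $\mathcal E$ with entries in $\{0,\pm1\}$. By Lemma 2, it consists of $0$ and the *codewords*
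$$w_v=\pm(-1)^{\alpha_0\cdot x_0+\alpha_1\cdot x_1+\beta\cdot y},$$
whose auxiliary values are uniquely determined. We call $\beta$ the label of $w$. The base Hamiltonian is
$$\mathcal H^\circ=\sum_z\Big[\frac\gamma{2G}\Big(\sum_{i\in z}s_i\Big)^2-b\sum_{i\in z}s_i^2\Big]-\Lambda\mathcal E(m)+\kappa\sum_vm_v^2+\sum_id_ih_i.$$

Choose a power of four $N_0'\le N_0/4$. Let $V'$ be the span of the first $\log_2N_0'$ coordinates of $x_0$. The sites of label $\beta$ form two *blocks*: $B'_\beta$, where $x_0\in V'$, and $B''_\beta$, where $x_0\notin V'$. Their sizes are $p'=R_1N_0'$ and $p''=R_1(N_0-N_0')$. Put
$$u_i=\sigma_1\sigma_2\sigma_3(-1)^{x_{0,1}x_{0,2}+x_{0,3}x_{0,4}+\cdots},\qquad Y_B=|B|^{-1/2}\sum_{i\in B}u_id_i,$$
$$Q=\sqrt{p'}\sum_\beta Y_{B'_\beta}Y_{B''_\beta},\qquad q_t=\lambda\sum_B\sqrt{|B|}\,Y_B^2-tQ.$$
The change will be in the direction $Q$. For the two blocks of any label,
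$$\sqrt{p'}\,|Y_{B'}Y_{B''}|\le\tfrac12(p'/p'')^{1/4}\big(\sqrt{p'}\,Y_{B'}^2+\sqrt{p''}\,Y_{B''}^2\big).\tag{3}$$

To adjust the probabilities of the phases, let $\Pi_w=(N^{-1}\sum_vw_vm_v)^2$ and $\Pi_\eta=\sum\eta_w\Pi_w$, with one term for each pair $\pm w\ne0$. Our model is
$$P_{t,\eta}\propto\exp(\mathcal H^\circ-q_t+\Pi_\eta),\qquad|\kappa|\le r^9,\quad0\le t\le\lambda^2,\quad\|\eta\|_\infty\le\sqrt N/L.\tag{4}$$
The exponent is a quadratic form in the spins, so this is an Ising model without external field.

### 5.3 Phases

A unit has *type* $e\in\{0,\pm1\}$ if the empirical law of its $s_i$ is within $\delta$ of $\pi_{ef_*}$ in $\ell_1$. Then $m_z=e+O(\delta)$. Otherwise it has type $*$.

Partition the configurations into *phases* $\Omega_w$, according to the $w\in\mathcal W$ nearest to the vector of types in Hamming distance. Break ties so that $\Omega_{-w}=-\Omega_w$.

In phase $w\ne0$, the sites and blocks with the label of $w$ are *frozen*, and the others are *free*. In phase $0$, all are free. Let $h^w$ be the field at $m=w$. It lies in $\{\pm\ell,\pm3\ell\}$ on frozen sites and vanishes on free sites. When the vector of types is $w$, we have $\max_i|h_i-h_i^w|=o(1)$.

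The *core* $\Omega_w^\circ$ is the set where the vector of types is $w$ and $d_i=\operatorname{sign}h_i^w$ on all frozen sites. Let $P_w^\circ\propto e^{\mathcal H^\circ}$ on the core, with expectation $\mathbb E_w^\circ$ and mean $\mu_w$.

The frozen sums are constant on the core, and we can compute them. For $a\in\{\pm1\}^3$,
$$\sum_\sigma\sigma_1\sigma_2\sigma_3\operatorname{sign}(\sigma\cdot a)=-4a_1a_2a_3.$$
By (1), a frozen block therefore has
$$\sum_{i\in B}u_id_i=\mp\frac{R_1}2\sum_{x_0}(-1)^{\alpha_0\cdot x_0+x_{0,1}x_{0,2}+x_{0,3}x_{0,4}+\cdots},$$
where $x_0$ ranges over $V'$ or its complement. The last sum has modulus $\sqrt{N_0'}$ over $V'$ and $\sqrt{N_0}$ over the whole space. Using also Parseval's identity, we obtain
$$|Y_{B'}|,|Y_{B''}|\le\sqrt{R_1},\qquad\operatorname*{avg}_{\alpha_0}\,(c'Y_{B'}+c''Y_{B''})^2=\frac{R_1}4(c'^2+c''^2).\tag{5}$$

## 6 Conclusion and Future work

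Under (A1–A2), the minimax localization error for long segments and small jumps is $\xi^{-2}\sqrt{p/k}$, up to logarithms. A well-conditioned covariance thus does not make an Ising model behave like its Gaussian counterpart. We have not optimized the power of $\log p$, which is large. We leave open the smallest sufficient spacing, and whether an efficient estimator attains the rate.

# Appendix

## Technical proofs

A variable $F$ is *$\nu$-subgaussian* if $\mathbb Ee^{a(F-\mathbb EF)}\le e^{a^2\nu/2}$ for all real $a$. We use five standard facts.

- **(F1)** There is $c_0>0$ such that $\mathbb Ee^{Z^\top AZ/2}\le2$ whenever $Z$ has independent centered entries bounded by 2, and $A$ has zero diagonal and $\|A\|_F\le c_0$. This follows from the Hanson–Wright inequality (Rudelson and Vershynin, 2013).
- **(F2)** A polynomial $f$ of degree two in independent signs, with means bounded away from $\pm1$, satisfies $\mathbb Ef^4\le C(\mathbb Ef^2)^2$ (O'Donnell, 2014).
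- **(F3)** A convex 1-Lipschitz function of independent vectors, each ranging in a set of diameter at most $\rho$, is $C\rho^2$-subgaussian (Talagrand, 1995).
- **(F4)** Under a density $e^{-V}$ with $\nabla^2V\succeq I/2$, a 1-Lipschitz function is 2-subgaussian (Ledoux, 2001).
- **(F5)** A sum of independent Bernoulli variables has a log-concave law, and a mode within 1 of its mean (Darroch, 1964).

### Main results

**Proof of Theorem 1.** We adapt the conditioning on random subsets of Dagan et al. (2021). Constants depend on $M$ and $\phi_{\max}$.

Let $\rho$ be a nonnegative leading eigenvector of $\Gamma\circ\Gamma$, whose norm $\rho_0$ is a small constant. Independently of $X\sim\mathbb P_\Theta$, form a set $S$ by including each node $a$ independently with probability $\rho_a$. Call $S$ *good* if, after deleting one common symmetric pair of entries, both $\Theta_{SS}$ and $\Theta'_{SS}$ have Frobenius norm at most $c_0$. Put
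$$S_1=\Big\{a\in S:\ \sum_{j\in S}|\theta_{aj}|\le M+1,\ \ \Big|\sum_{j\notin S}\theta_{aj}X_j\Big|\le4M\sqrt{\phi_{\max}}\Big\}.$$

Condition on $a,b\in S$, with $a\neq b$. After deleting the pair $\{a,b\}$, each squared Frobenius norm has mean at most $M^2\rho_0^2+4M^2\rho_0$. The sum $\sum_{j\in S\setminus\{b\}}|\theta_{aj}|$ has mean at most $M\rho_0$. The sum over $j\notin S$ has second moment at most $M^2\phi_{\max}$. The same bounds hold for $b$. For small $\rho_0$, Markov's inequality gives
$$\mathbb P(S\text{ is good and }a,b\in S_1)\ge\rho_a\rho_b/2.\tag{6}$$

Fix a good $S$. Condition on $X_{S^c}$, which determines $S_1$, and then on $X_{S\setminus S_1}$. The remaining spins follow an Ising law $\mu$ with matrix $\Theta_1=\Theta_{S_1S_1}$ and bounded external fields $g$.

By Brouwer's theorem, $m=\tanh(g+\Theta_1m)$ has a solution. Its entries are bounded away from $\pm1$. If $\pi$ is the product law with mean $m$, then
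$$\mu\propto e^Z\pi,\qquad Z=\tfrac12(x-m)^\top\Theta_1(x-m).$$
We have $\mathbb E_\pi Z^2\le C$, and $\mathbb E_\pi e^Z\le2e^{4M}$ by (F1).

As a function of $x_{S_1}$, $f=\log(\mathbb P_{\Theta'}/\mathbb P_\Theta)$ is a polynomial of degree two with top coefficients $-\Gamma_{ab}$. Hence $\mathbb E_\pi f^2\ge c\|\Gamma_{S_1S_1}\|_F^2$. By (F2) and the Paley–Zygmund inequality, the event $f^2\ge\frac12\mathbb E_\pi f^2$ has $\pi$-probability at least a constant. By Chebyshev's inequality, $Z\ge-C$ on half of that mass. The event therefore has constant $\mu$-probability.

Since $\|\Gamma_{SS}\|_F\le C$ for good $S$, averaging and using (6) gives
$$H^2=\mathbb E(e^{f/2}-1)^2\ge\tfrac17\mathbb E\min(f^2,1)\ge c\sum_{a,b}\rho_a\rho_b\Gamma_{ab}^2=c\rho_0^2\|\Gamma\circ\Gamma\|.$$
For the last claim, test $\Gamma\circ\Gamma$ against the indicator of the $k$ rows and the all-ones vector. ∎

**Proof of Theorem 2.** We first take $p=2GJN$ and use the model (4) with the lemmas below. From now on, constants depend only on $b$, and $o(1)$ refers to $r\to\infty$.

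*Balancing the phases.* By Lemma 5, all nonzero cores have the same weight under $\mathcal H^\circ$. By Lemmas 1 and 3, with (2) and (9), the logarithm of its ratio to the weight of $\Omega_0^\circ$ is $\kappa N(1+o(1))+O(r^3N)$. By continuity, we can fix $\kappa\in[-r^9,r^9]$ so that all cores have equal weight.

Put $\varpi=K/R_1$, and note that $\varpi L^2=o(1)$. For each pair $\pm w\ne0$, define
$$\Psi_w(t,\eta)=\log\frac{P_{t,\eta}(\Omega_w)}{P_{t,\eta}(\Omega_0)}-\log\frac{\varpi}{(1-\varpi)(|\mathcal W|-1)}.$$
Lemma 6(b) gives $\|\Psi(t,0)\|_\infty\le\sqrt N/(2L)$.

Write $\mathbb E_w$ for expectation given $\Omega_w$. Then $\partial\Psi_w/\partial\eta_{w'}=\mathbb E_w\Pi_{w'}-\mathbb E_0\Pi_{w'}$. By Parseval's identity, $\sum_{w'}|\Pi_{w'}-\mathbf 1\{w'=\pm w\}|$ is $O(\delta)$ on $\Omega_w^\circ$, including for $w=0$, and is bounded everywhere. By Lemma 6(a), the Jacobian is therefore $I+o(1)$ as an operator on $\ell_\infty$.

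Thus $\eta\mapsto\eta-\Psi(t,\eta)$ maps the ball $\|\eta\|_\infty\le\sqrt N/L$ into itself and is a $\frac12$-contraction. Let $\eta(t)$ be its fixed point, and put $P_t=P_{t,\eta(t)}$. For every $t$, the nonzero phases are equally likely under $P_t$ and have total probability $\varpi$. Since $\partial_t\Psi_w=\mathbb E_wQ-\mathbb E_0Q$, Lemma 6(d) gives
$$\|\eta(t)-\eta(0)\|_\infty\le t\,r^C\sqrt{p'}.\tag{7}$$

*Checking (A2).* The first sum in $\mathcal H^\circ$ has bounded spectral norm as a form in the spins. Since $\|m\|\le C\|s\|/\sqrt G$, the other terms of $\mathcal H^\circ$ and $\Pi_\eta$ have spectral norm $o(1)$. The rows of $q_t$ have norm $O(\lambda)$. Deleting the diagonal cannot increase a row norm.

*Checking (A1).* Lemmas 5, 6(c) and 8 give, under $P_t$,
$$\mathbb E(\mathbf v^\top X)^2\le C\|\mathbf v\|^2+C\varpi(L^2+R_1/K)\|\mathbf v\|^2\le C\|\mathbf v\|^2.$$

Write $\mathbf v=\mathbf v_\parallel+\mathbf v_\perp$, where $\mathbf v_\parallel^\top X=\sum_Bc_BY_B$ and $\mathbf v_\perp$ is orthogonal to all the forms $Y_B$. Then $\sum_Bc_B^2=2\|\mathbf v_\parallel\|^2$. By Lemma 5, only frozen blocks contribute to $\mathbf v_\parallel^\top\mu_w$. Hence (5) and Lemma 6(c) give
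$$\mathbb E(\mathbf v_\parallel^\top X)^2\ge\varpi\Big(\frac{R_1}{8K}-L^2\Big)\sum_Bc_B^2\ge c\|\mathbf v_\parallel\|^2.$$
So the $L^2$-norm of $\mathbf v^\top X$ is at least $c\|\mathbf v_\parallel\|-C\|\mathbf v_\perp\|$. By Lemma 8 it is also at least $c\|\mathbf v_\perp\|$. Together these give the lower bound $c\|\mathbf v\|$. The full covariance matrix, and hence each principal submatrix, is well-conditioned.

*Bounding the divergence.* The phase probabilities agree under $P_0$ and $P_t$, so the divergence is an average of divergences within phases. In an exponential family, the divergence is at most the largest variance of the log-likelihood ratio along the segment joining the parameters. This segment stays in the range (4). By Lemma 6(c,d) and (7),
$$\mathrm{KL}(P_0\|P_t)\le\sup\operatorname{Var}_w\big(tQ+\Pi_{\eta(t)-\eta(0)}\big)\le t^2r^C\Big(\sqrt{p'/p''}+\frac{p'}N\Big)\le t^2r^{C'}\sqrt{N_0'/N_0}.\tag{8}$$

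*Counting the changed rows.* The rows of $Q$ lie in the span of the $d$-coordinates. Those of $\Pi_\eta$ lie in the orthogonal span of the $s$-coordinates, so they cannot cancel them. By (7), the deleted diagonal entries change by only $o(t)$.

The rows of $tQ$ have norm $t/\sqrt8$ on the $pN_0'/N_0$ spins of the blocks $B'_\beta$, and norm $t\sqrt{p'/(8p'')}$ on the others. Take $t=5\xi$, which is allowed when $C_0$ is large.

If $k\le p/4$, choose the smallest $N_0'$ with $pN_0'/N_0\ge k$. Then $N_0'/N_0\le r^Ck/p$. If $k>p/4$, choose $N_0'=N_0/4$. Then $p''=3p'$, and every row changes by at least $\xi$. In both cases (8) proves the theorem for this $p$.

*General $p$.* Consecutive admissible sizes have bounded ratio. A greedy choice writes $p$ as a sum of $O(\log p)$ admissible sizes and a remainder between 2 and a constant. The largest size $p_1$ is at least $cp$.

If $k\le p_1$, use the model of size $p_1$ and add isolated nodes. Otherwise use independent models of all these sizes, with every row changed. On the remaining nodes, change all weights from $0$ to $\xi$. The divergences add, and $k/p\ge c$, so the bound follows. ∎

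**Proof of Theorem 3.** (a) By Theorem 1, consecutive laws are at distance at least $h_*$.

Consider a homogeneous window with law $P$. Some grid model has log-likelihood within $1/n$ of that of $P$ at every point. A candidate $P'$ can therefore be selected only if its likelihood ratio against $P$ is at least $e^{-1}$. Markov's inequality for the square root of this ratio bounds that probability by $e^{1/2-n_0H^2(P,P')/2}$. By a union bound, with probability at least $1-1/n$, every homogeneous window is estimated within $h_*/30$.

On this event, a window containing a change-point is flagged, and only such windows and their neighbors are flagged. Thus $\widehat D=D$. Each run has two possible starting indices $l$. For either one, $I_{l-1}$ and $I_{l+2}$ are homogeneous and lie on opposite sides of the change. Fix $l$ and condition on these two windows, which are independent of $I_l\cup I_{l+1}$.

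Put $a_\pm=\widehat P_{l-1}^{1/2}\pm\widehat P_{l+2}^{1/2}$ and $\hat h=\|a_-\|\ge14h_*/15$. Since $\sum a_+a_-=0$ and $|a_-|\le a_+$,
$$\mathbb E_{\widehat P_{l-1}}\varphi=\tfrac14\sum\big(a_+a_-+2a_-^2+a_-^3/a_+\big)\ge\hat h^2/4,\qquad\mathbb E_{\widehat P_{l-1}}\varphi^2\le\hat h^2.$$
The law $P$ before the change is within $\hat h/28$ of $\widehat P_{l-1}$. The triangle and Cauchy–Schwarz inequalities give
$$\mathbb E_P\varphi^2\le\big(\tfrac{29}{28}\hat h\big)^2\le2\hat h^2,\qquad\mathbb E_P\varphi\ge\frac{\hat h^2}4-\frac{\hat h}{28}\cdot\frac{57\hat h}{28}\ge\frac{\hat h^2}6.$$
As $|\varphi|\le1$, it follows that
$$\mathbb E_Pe^{-\varphi/32}\le1-\hat h^2/192+\hat h^2/512\le e^{-h_*^2/512}.$$

An error exceeding $\tau$ to the left requires a backward sum of more than $\tau$ scores, starting at $T_j-1$, to be nonpositive. By the maximal inequality for supermartingales, this has probability at most $e^{-\tau h_*^2/512}$. The right side is symmetric. Sum over the two sides, the two starting indices and the $D$ changes.

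(b) Let $I$ be the bound in Theorem 2, and put $\tau=\lfloor1/(8I)\rfloor$. For $p_0$ large, $1/(16I)\le\tau\le n/8$. Switch from $\Theta$ to $\Theta'$ either at $\lceil n/2\rceil$ or $\tau$ steps later. The divergence between the two sequences is at most $1/8$, so their total variation distance is at most $1/4$. The two events $|\widehat T_1-T_1|<\tau/2$ are disjoint. One of them therefore has probability at most $5/8$ under its own sequence. ∎

### Supplementary Lemmas

A unit is a mean-field Blume–Capel model at its first-order transition; see Ellis et al. (2005). Using the phases of such gadgets as logical variables is familiar from hardness proofs (Sly, 2010).

**Lemma 1 (One unit).** *The point $f_*$ exists and is unique, and $\gamma\le3b$. Under $\nu(s)\propto\pi_0^{\otimes G}(s)\exp\{\gamma(\sum s_i)^2/(2G)\}$, each of the types $0,\pm1$ has probability at least $G^{-C}$. The type $*$ has probability at most $e^{-G^{1/3}}$.*

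*Proof.* The ratio $2\psi(f)/f^2$ tends to a limit below $e^{-b}$ at zero, and to $0$ at infinity. It is at least $1/(3b)$ at $f=2b$. So the maximum is attained and $\gamma\le3b$.

The function $\Phi(f)=f^2/(2\gamma)-\psi(f)$ is nonnegative, vanishes at $0$ and $\pm f_*$, and has $\Phi''(0)>0$. Moreover,
$$\gamma(1+e^{-b}\cosh f)\,\Phi'(f)=f+e^{-b}\sum_{j\text{ odd}}(j-\gamma)f^j/j!.$$
The coefficients change sign at most twice. By Descartes' rule for power series, $\Phi'$ has at most two positive zeros, counted with multiplicity. One is $f_*$, and another lies in $(0,f_*)$ by Rolle's theorem. Hence $f_*$ is unique and $\Phi''(f_*)>0$.

An empirical law $\rho$ with mean $u$ has weight $G^{O(1)}e^{-GI(\rho)}$, where
$$I(\rho)=\mathrm{KL}(\rho\|\pi_0)-\gamma u^2/2=\mathrm{KL}(\rho\|\pi_{\gamma u})+\Phi(\gamma u).$$
By Pinsker's inequality, $I(\rho)\ge c\min_e\|\rho-\pi_{ef_*}\|_1^2$. Also $I=O(1/G)$ at the empirical law nearest to each $\pi_{ef_*}$. Summing over the $O(G^2)$ empirical laws proves both bounds. ∎

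The next lemma is a local linearity test, in the spirit of Blum et al. (1993).

**Lemma 2 (The code).** *The set $\mathcal W$ is as described in Section 5.2. If a vector $m$ with entries in $\{0,\pm1\}$ makes $E$ terms of $\mathcal E$ nonzero, it is within Hamming distance $Cr^4E$ of $\mathcal W$.*

*Proof.* If $m_F=\mathsf Am_F^{\rm aux}$, then $4\|m_F^{\rm aux}\|^2=\|m_F\|^2\le4$. So $m_F$ is either zero or a sign vector with product 1. Each such vector has a unique auxiliary vector. In particular, the listed codewords are zeros of $\mathcal E$.

By edge isoperimetry, a two-valued function on the hypercube with $j$ disagreeing edges is within distance $j$ of a constant. Apply this to $|m_v|$. Changing at most $4E$ main values makes them all zero or all nonzero.

In the second case, at most $Cr^2E$ faces now have product $-1$. Each disagreeing edge of a derivative $v\mapsto m_vm_{v+e_j}$ comes from such a face. So the $r$ derivatives are within total distance $Cr^2E$ of constants. Multiply $m$ by the character with these derivatives, and apply isoperimetry again. The main values are within $Cr^2E$ of a signed character.

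If this character depends on $y'$, it violates $N/2$ disjoint equality terms. Then $N\le Cr^2E$, and we use the word $0$ instead. In all cases, the main values are within $Cr^2E$ of a listed word. An auxiliary value can differ from that word only if its face is violated or contains a differing main value. This gives the bound $Cr^4E$. The case $E=0$ shows that the list is complete. ∎

Call a function $U$ *gentle* if changing the spins of one cell changes $U$ by at most 1.

**Lemma 3 (Peierls estimate).** *Let $U$ be gentle, $|\kappa|\le r^9$ and $P\propto e^{\mathcal H^\circ+U}$. Then $P(\Omega_w^\circ\mid\Omega_w)\ge1-e^{-r^2}$. Given $\Omega_w^\circ$, each free site has $s_i=0$ with probability at least $c$. Given $\Omega_0^\circ$, each site has $s_i\ne0$ with probability in $[c,1/4]$.*

*Proof.* Summing over $d$ gives the vector $s$ a weight proportional to
$$\prod_z\nu(s_z)\,\exp\Big\{-\Lambda\mathcal E(m)+\kappa\sum_vm_v^2+\sum_{i:s_i=0}\log\cosh h_i+\log\mathbb E[e^U\mid s]\Big\}.\tag{9}$$
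In the last expectation, the $d_i$ with $s_i=0$ are independent signs with means $\tanh h_i$.

Changing one unit $z$ changes the last three terms in the exponent by at most $Cr^9$:

- The term in $\kappa$ changes by $O(r^9)$.
- The law of the spins given $s$ changes in at most three cells, so the last term changes by at most 3.
- By (2), the sites of $z$ contribute at most $\sum_{i\in z}h_i^2\le C\ell^2$ to the middle term.
- In the three cells, each field moves by $O(\ell/K^2)$, and $\sum|h_i|\le C\ell L/\sqrt K$. Since $|\tanh h|\le|h|$, the resulting change is $O(\ell^2GJ/\sqrt K)=o(1)$.

Fix a vector of types at distance $j\ge1$ from a nearest word $w$, with $j_*$ stars. Apply Lemma 2 with the stars replaced by zeros. At least $c(j-j_*)r^{-4}-Cr^2j_*$ terms of $\mathcal E$ contain no star and are at least $1/2$. Each involves one of the $j$ wrong units.

Replace the wrong units by arbitrary states of the correct types. The $O(r^2j)$ affected terms become $O(\delta^2)$. By Lemma 1, the weight of our vector of types, divided by that of $w$, is at most
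$$\exp\{-G^{1/3}j_*-cr^{11}(j-j_*)+Cr^{17}j_*+Cr^9j\}\le e^{-r^{10}j}.$$
There are at most $(3JN)^j$ such vectors, so their total relative weight over $j\ge1$ is at most $e^{-r^9}$.

Now suppose that the vector of types is $w$. If a frozen site has $s_i\ne0$, exchange $s_i$ with a zero at a free site of the same unit. This preserves $m$, $h$ and the types, and multiplies (9) by at least $e^{\ell/2}$. The map is at most $G$-to-one. If instead $d_i$ has the wrong sign, flipping it multiplies the weight of the configuration by at least $e^\ell$. A union bound over sites proves the first claim.

On the core, exchanging the states of two free sites in one unit changes the weight by a factor of at most 3. Their marginal laws therefore agree within this factor. In each type other than $*$, both $s_i=0$ and $s_i\ne0$ have frequency at least $c$. In type $0$, the latter has frequency at most $2e^{-b}\le1/12$. The remaining claims follow. ∎

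The next lemma uses the Gaussian decomposition of Bauerschmidt and Bodineau (2019).

**Lemma 4 (Weak interactions).** *Let $\zeta$ be a random vector on a finite probability space with law $\mu$, and let $\mu_f\propto e^{f\cdot\zeta}\mu$. Suppose that under every $\mu_f$, $\operatorname{Cov}\zeta\preceq aI$ and $F$ is $\nu$-subgaussian. If $0\preceq A\preceq I/(2a)$, then $F$ is $2\nu$-subgaussian under the law proportional to $e^{\zeta^\top A\zeta/2}\mu$.*

*Proof.* This law is a mixture of the $\mu_{A^{1/2}y}$, with mixing density proportional to $e^{-\|y\|^2/2}\,\mathbb E_\mu e^{y\cdot A^{1/2}\zeta}$. That density satisfies the hypothesis of (F4). The gradient of $y\mapsto\mathbb E[F\mid y]$ is $A^{1/2}\operatorname{Cov}(\zeta,F\mid y)$, whose squared norm is at most $\nu/2$. So the conditional mean is $\nu$-subgaussian. Combine this with the conditional bound on $F$. ∎

We apply this to $P_w^\circ$. The core is a product over units. Put $\zeta_z=((m_z-w_z)/\delta,\,(d_i/\sqrt G)_{i\in z})$, which has bounded norm. By (2), the interaction between units is affine in $\zeta$, plus a quadratic form of norm
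$$O\big(\Lambda r^2\delta^2+\ell\delta G\sqrt{J/K}\big)=o(1).$$
Add $o(1)\|\zeta\|^2$ to make the form positive semidefinite, and subtract the same amount from the single-unit terms. All tilts of the resulting base law are products over units. Lemma 4 and (F3) give:
$$\text{convex 1-Lipschitz functions on }[-1,1]^p\text{ are }CG\text{-subgaussian under }P_w^\circ.\tag{10}$$

**Lemma 5 (Symmetries).** *All nonzero cores have equal weight under $\mathcal H^\circ$. Every free block has $\mathbb E_w^\circ Y_B=0$. For every $\mathbf v$,*
$$\operatorname*{avg}_{w\ne0}\,(\mathbf v^\top\mu_w)^2\le C(R_1/K)\|\mathbf v\|^2.$$

*Proof.* Flipping all spins gives $\mu_{-w}=-\mu_w$, which settles $w=0$. Two further families of signed permutations of the spins preserve $\mathcal H^\circ$.

*Translations.* Shift all positions by $(a_0,0,y_0,0)$, and multiply $d_i$ by $(-1)^{\beta_i\cdot y_0}$. The core of $w$ goes to that of $(-1)^{\alpha_0\cdot a_0+\beta\cdot y_0}w$. So $\mu_w$ is an eigenvector with this eigenvalue. For $a_0=0$, a form $Y_B$ of label $\beta'$ is multiplied by $(-1)^{\beta'\cdot y_0}$. Its mean therefore vanishes if $\beta'\ne\beta$.

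*Modulations.* Let $\chi_v=(-1)^{\alpha\cdot x+\beta_0\cdot y}$. Multiply $s$ by $\chi_v$ on the main unit $v$. Apply the signed permutation $\mathsf A^{-1}\operatorname{diag}(\chi_F)\mathsf A$ to the auxiliary units of $F$, with signs acting only on $s$. In cell $x$, permute the sites by $\sigma_j\mapsto(-1)^{\alpha\cdot x^{(j)}}\sigma_j$. Finally, shift $y'$ by $\beta_0$. Each site keeps its field, and the core of $w$ goes to that of $\chi w$. This proves the first claim.

Write $\mu_w=\bar\mu_w+\mu'_w$, where $\bar\mu_w$ is the projection on the vectors with $d=0$ and with $s$ independent of $\sigma$. Both families preserve this decomposition.

On that subspace, transform the auxiliary coordinates of each face by the orthogonal matrix $\mathsf A/2$. Each coordinate is then attached to a position, with at most $L$ coordinates per cell. A modulation with $\beta_0=0$ multiplies the coordinates of cell $x$ by $(-1)^{\alpha\cdot x}$. Averaging over $\alpha$ removes cross terms between cells. Hence $\operatorname{avg}_w(\mathbf v^\top\bar\mu_w)^2\le CL\|\mathbf v\|^2$, and $L\le R_1/K$.

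For a free site, $|\mathbb E_w^\circ d_i|\le\mathbb E_w^\circ|h_i|$. Exchanging two free sites of one unit gives $|\mathbb E_w^\circ(s_i-s_{i'})|\le C\,\mathbb E_w^\circ(|h_i|+|h_{i'}|)$. The $p/(2K)$ frozen sites have $s_i=0$. By (2), applied to $m-w$,
$$\|\mu'_w\|^2\le Cp/K+C\,\mathbb E_w^\circ\|h-h^w\|^2\le C'p/K=2C'R_1N_0.$$
For fixed $\alpha_1$ and sign, the $N_0K$ vectors $\mu'_w$ have distinct translation eigenvalues, so they are orthogonal. Bessel's inequality completes the proof. ∎

**Lemma 6 (Inside a phase).** *For all parameters in (4) and all $w\in\mathcal W$:*

*(a) $P_{t,\eta}(\cdot\mid\Omega_w)$ is within $Ce^{-r^2}$ in total variation of a law proportional to $e^{\mathcal H^\circ+U}$ on $\Omega_w^\circ$, with $U$ gentle.*

*(b) The logarithms of $\sum_{\Omega_w}e^{\mathcal H^\circ-q_t}$ and $\sum_{\Omega_w^\circ}e^{\mathcal H^\circ}$ differ by at most $C\lambda R_1\sqrt p+CL$.*

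*(c) For all $\mathbf v$ and $\eta'$, $\ \mathbb E_w(\mathbf v^\top(X-\mu_w))^2\le L^2\|\mathbf v\|^2$ and $\operatorname{Var}_w\Pi_{\eta'}\le CL\|\eta'\|_\infty^2/N$.*

*(d) $|\mathbb E_wQ|\le r^C\sqrt{p'}$ and $\operatorname{Var}_wQ\le r^C\sqrt{p'/p''}$.*

*Proof.* *A small-ball bound.* Put $S_B=\sqrt{|B|}\,Y_B$. Let $\mathcal A$ be the event that $|S_B|\le2$ for every free block. We claim that $P_w^\circ(\mathcal A)\ge e^{-L}$.

By Lemma 5 and (10), each free $Y_B$ is centered with variance at most $CG$. By Lemma 3 and (10), $\sum_{i\in B}d_i^2$ has mean at least $c|B|$ and variance at most $CG|B|$. Since $|B|\ge R_1$, with probability at least $1/2$ the vector $s$ satisfies
$$\sum_{B\text{ free}}\mathbb E_w^\circ[Y_B\mid s]^2\le CKG,\qquad\#\{i\in B:s_i=0\}\ge c|B|/2\ \text{ for all free }B.$$

Given such an $s$, the free sums $S_B$ are independent sums of independent signs with biases $o(1)$. A tilt $e^{\vartheta S_B}$ with $|\vartheta|\le C|\mathbb E_w^\circ[S_B\mid s]|/|B|\le1$ centers $S_B$. By (F5), the tilted probability of $|S_B|\le2$ is at least $1/(|B|+1)$. Undoing the tilt and using Jensen's inequality gives
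$$P_w^\circ(|S_B|\le2\mid s)\ge\frac{\exp\{-2-C\,\mathbb E_w^\circ[Y_B\mid s]^2\}}{|B|+1}.$$
The product over blocks is at least $e^{-CKG}$, which proves the claim.

*Clipping the penalty.* By (3), $q_t$ is a sum over labels of nonnegative convex forms in two variables $Y_B$. Replace each form by the supremum of its tangent planes at points of $[-R,R]^2$, and call the sum $\tilde q$. Each new summand lies between $0$ and the old one, with equality on that square.

Changing one site changes $\tilde q$ by at most $6\lambda R$, and $\lambda RL=o(1)$. By Parseval's identity, $\Pi_\eta$ is a difference of two convex functions with Lipschitz constants $C\|\eta\|_\infty/\sqrt{NG}$ on $[-1,1]^p$. It follows that $U=\Pi_\eta-\tilde q$ is gentle. By (10), $\Pi_\eta$ is also $C\|\eta\|_\infty^2/N$-subgaussian under $P_w^\circ$.

*Changing the measure.* Let $\tilde P\propto e^UP_w^\circ$. By (5), the frozen summand of $\tilde q$ is constant on the core and at most $C\lambda R_1\sqrt p$. Let $\tilde q_1$ be the sum of the free summands, and put $Z=\Pi_\eta-\mathbb E_w^\circ\Pi_\eta$.

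We have $\mathbb E_w^\circ e^{\pm2Z}\le2$, and $\tilde q_1\le1$ on $\mathcal A$. The Cauchy–Schwarz inequality gives
$$e^{-3L}\le\frac{P_w^\circ(\mathcal A)^2}{2e}\le\mathbb E_w^\circ e^{Z-\tilde q_1}\le2.\tag{11}$$
Consequently, for every event $E$,
$$\tilde P(E)\le e^{4L}P_w^\circ(E)^{1/2},\qquad\text{and also}\qquad\tilde{\mathbb E}\,e^{\tilde q_1}\le e^{4L}.\tag{12}$$

By (10) and (12), all $|Y_B|$ are at most $R$ with $\tilde P$-probability at least $1-e^{-r^2}$. On this event $q_t=\tilde q$, and elsewhere $q_t\ge\tilde q$. Together with Lemma 3, this proves (a). Then (11) gives (b).

The variables in (c) and (d) are polynomially bounded in $p$, after normalizing $\mathbf v$ and $\eta'$. Since $e^{-r^2}$ is smaller than every power of $p$, we may compute under $\tilde P$ and ignore the event where some $|Y_B|>R$.

If $F$ is $\nu$-subgaussian under $P_w^\circ$, integrating the first bound in (12) gives $\tilde{\mathbb E}(F-\mathbb E_w^\circ F)^2\le CL\nu$. This proves (c).

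The frozen summand of $Q$ is constant, with modulus at most $R_1\sqrt{p'}$. By (3), the rest has modulus at most $(p'/p'')^{1/4}\tilde q_1/\lambda$. The second bound in (12) gives $\tilde{\mathbb E}\,\tilde q_1^{\,2}\le CL^2$, and (d) follows. ∎

**Lemma 7 (A penalized sum).** *Let $\varepsilon$ be a sign vector with law proportional to $\exp(f\cdot\varepsilon-aS^2)$, where $S=\sum\varepsilon_i$ and $0<a\le1$. Then $\operatorname{Cov}\varepsilon\preceq2I$ and $\operatorname{Var}S\le C/a$, with $C$ numerical.*

*Proof.* Convolution preserves log-concavity. Summing out the other signs therefore leaves a log-concave function of $\varepsilon_i+\varepsilon_j$, so $\operatorname{Cov}(\varepsilon_i,\varepsilon_j)\le0$ for $i\neq j$. By (F5), $\mathbb P(\varepsilon_i=1\mid S)$ is nondecreasing in $S$, so $\operatorname{Cov}(\varepsilon_i,S)\ge0$. Each row of the covariance thus has absolute sum at most 2.

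Let $p_j$ be the probability that $S$ equals its mode plus $2j$. The second differences of $\log p_j$ are at most $-8a$. Hence $p_je^{4aj(j-1)}$ is nonincreasing for $j\ge0$. Conditionally on $j\ge0$, the law of $j$ is therefore dominated by the law proportional to $e^{-4aj(j-1)}$, whose second moment is at most $C/a$. The other side is symmetric. ∎

**Lemma 8 (The typical phase).** *Let $\mathbf v_\perp$ be the component of $\mathbf v$ orthogonal to all the forms $Y_B$. Under any law $P$ in (4),*
$$\mathbb E[(\mathbf v^\top X)^2\mathbf 1_{\Omega_0}]\le C\|\mathbf v\|^2,\qquad\mathbb E(\mathbf v^\top X)^2\ge c\,P(\Omega_0)\|\mathbf v_\perp\|^2.$$

*Proof.* Call $\mathcal S=\{i:s_i\ne0\}$ *sparse* if it has at most $2e^{-b}G$ sites in each unit. This holds on $\Omega_0^\circ$. Condition only on a sparse value of $\mathcal S$. Put $\varepsilon_i=s_i$ on $\mathcal S$ and $\varepsilon_i=u_id_i$ elsewhere. These signs follow a zero-field Ising model with Hamiltonian
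$$\tfrac12\varepsilon^\top W\varepsilon-q_t,\qquad\|W\|\le2\gamma e^{-b}+o(1).$$

*Upper bound.* Let $\zeta_B=\lambda^{1/2}|B|^{1/4}Y_B$ and $\zeta=(\varepsilon,(\zeta_B)_B)$. By (3), the Hamiltonian is $-\sum\zeta_B^2+\frac12\zeta^\top W'\zeta$, with $\|W'\|\le a_0:=7be^{-b}$. Up to a constant, it equals
$$-(1+a_0/2)\sum_B\zeta_B^2+\tfrac12\zeta^\top(W'+a_0I)\zeta.$$

Take the first term as the base law. By Lemma 7, $\operatorname{Cov}\zeta$ is bounded under all tilts by a constant independent of $b$. Linear functions are then subgaussian under all tilts. For $b$ large, Lemma 4 shows that $\mathbf y^\top\varepsilon$ is $C\|\mathbf y\|^2$-subgaussian for every $\mathbf y$. It is centered by symmetry. With Lemma 6(a), this gives the first claim.

*Lower bound.* We use a discrete Cramér–Rao argument. Let $\theta$ be the weight matrix of the conditional model. Its rows have bounded norm. Put $g=\theta\varepsilon$ and
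$$e_i=\frac{\varepsilon_i}{2\,\mathbb P(\varepsilon_i\mid\varepsilon_{\setminus i})}=\frac{\varepsilon_i}2\big(1+e^{-2\varepsilon_ig_i}\big).$$
For any $F$, we have $\mathbb E[e_iF]=\frac12\mathbb E[F|_{\varepsilon_i=1}-F|_{\varepsilon_i=-1}]$. Thus $\mathbb E[e\varepsilon^\top]=I$. For $i\ne j$, the same identity followed by the change of variable $\varepsilon_j\mapsto-\varepsilon_j$ gives
$$\mathbb E[e_ie_j]=-\tfrac12\sinh(2\theta_{ij})\,\mathbb Ee^{-2\theta_{ij}\varepsilon_i\varepsilon_j}=-\theta_{ij}+O(\theta_{ij}^2).$$
Also $\mathbb Ee_i^2\le C$, because $g_i$ is subgaussian. Therefore
$$\mathbb E(\mathbf y^\top e)^2\le C\|\mathbf y\|^2-\mathbf y^\top\theta\mathbf y.$$
If $\mathbf y$ sums to zero on each $B\setminus\mathcal S$, then $q_t$ vanishes at $\mathbf y$, and the right side is at most $C\|\mathbf y\|^2$.

Write $\mathbf v^\top X=\sum_i(a_is_i+a_i'u_id_i)$. Take for $\mathbf y$ the projection of its coefficient vector in $\varepsilon$ onto that subspace. Then $\mathbb E[(\mathbf v^\top X)(\mathbf y^\top e)\mid\mathcal S]=\|\mathbf y\|^2$, and the Cauchy–Schwarz inequality gives
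$$\mathbb E[(\mathbf v^\top X)^2\mid\mathcal S]\ge c\|\mathbf y\|^2\ge c\sum_{i\in\mathcal S}a_i^2+c\sum_B\frac1{2|B|}\sum_{i,j\in B\setminus\mathcal S}(a_i'-a_j')^2.$$

By Lemmas 3 and 6(a), the events $\{\mathcal S\text{ sparse},\ i\in\mathcal S\}$ and $\{\mathcal S\text{ sparse},\ i,j\notin\mathcal S\}$ each have probability at least $cP(\Omega_0)$. Averaging over $\mathcal S$ proves the second claim, because
$$\sum_ia_i^2+\sum_B\frac1{2|B|}\sum_{i,j\in B}(a_i'-a_j')^2=2\|\mathbf v_\perp\|^2.\qquad∎$$
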